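\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gap}{\operatorname{gap}}

\title{How Tight Can a Tractable Convex Extension of Supermodular Functions Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Margin rescaling, slack rescaling, and two operators built from modular bounds all give convex extensions of supermodular functions. Blaschko ordered these extensions, found a polynomial time algorithm only for margin rescaling, and suggested that tightness must be traded against tractability. We prove such a trade-off for all convex extensions in the value oracle model. Tightness is measured by the worst ratio to the convex closure over decreasing supermodular functions on $n$ elements. This ratio is $\Theta(n)$ for margin rescaling and $\Theta(\sqrt n)$ for a sharper extension of Iyer and Bilmes. We construct two extensions that dominate margin rescaling. One has ratio at most $6n^{1/3}$ and is computed exactly in polynomial time. The other has ratio $O(n^{0.128})$ and is computed to any inverse polynomial accuracy by sampling. Conversely, every convex extension with ratio at most $n^{1/14}$ requires $\exp(n^{\Omega(1)})$ queries, even for randomized approximate evaluation. The same query bound holds for every convex extension that dominates slack rescaling.
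\end{abstract}

\section{Introduction}

Convex extensions of set functions serve as loss surrogates in structured prediction and as relaxations in discrete optimization. In either role an extension should be close to the convex closure $\mathbf C$ and cheap to evaluate. For supermodular functions, Blaschko~\cite{Bla} compared margin rescaling $\mathbf M_\gamma$, two forms $\mathbf S_+$ and $\mathbf S$ of slack rescaling, and two extensions $\mathbf J_1,\mathbf J_2$ obtained from modular bounds. His main result is a partial order on these operators, in which $\mathbf M_\gamma$ is optimal within an additive family and is the only operator shown to be polynomial time computable. This leaves two questions. How much tighter than margin rescaling can a tractable extension be? Can some tractable extension, of whatever form, dominate the other operators?

In this paper we compare against all convex extensions. We call the worst ratio between an extension and the convex closure its \emph{gap} (Definition~\ref{def:gap}), and we show that the best gap of a tractable extension lies between
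\[
n^{1/14}\qquad\text{and}\qquad n^{1/(5+2\sqrt2)+o(1)}=O(n^{0.128})
\]
(Propositions~\ref{prop:R} and~\ref{prop:lower}). The extension that gives the upper bound dominates margin rescaling. The second question has a negative answer: no tractable convex extension dominates any one of $\mathbf S_+,\mathbf S,\mathbf J_1,\mathbf J_2$ (Proposition~\ref{prop:slack}). Figure~\ref{fig:main} collects the bounds on the gap.

\begin{figure}[t]
\centering
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\toprule
Extension & Gap & Evaluation & Reference\\
\midrule
$\mathbf M_\gamma$ \cite{Bla} & $\Theta(n)$ & polynomial, exact & Remark~\ref{rem:known}\\
Iyer and Bilmes \cite{IB} & $\Theta(\sqrt n)$ & polynomial, exact & Remark~\ref{rem:known}\\
\midrule
$\mathbf D\ge\mathbf M_\gamma$ & $\le 6n^{1/3}$ & polynomial, exact & Prop.~\ref{prop:D}\\
$\mathbf R\ge\mathbf M_\gamma$ & $O(n^{0.128})$ & polynomial, sampled & Prop.~\ref{prop:R}\\
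any & $\le n^{1/14}$ & $\exp(n^{\Omega(1)})$ queries & Prop.~\ref{prop:lower}\\
\bottomrule
\end{tabular}
\caption{Tightness against tractability. The last three rows are the contributions of this paper.}\label{fig:main}
\end{figure}

The two rescalings come from the structured output SVM~\cite{TJHA}, and Yu and Blaschko~\cite{YB} interpreted them as extensions. Iyer and Bilmes~\cite{IB} defined extensions from supergradients, including the one recalled in Remark~\ref{rem:known}. We know of no earlier tractable extension with gap $o(\sqrt n)$. Concave relaxations with good guarantees exist for special classes of submodular functions~\cite{BNB,DRY}. In general the closure is hard to approximate beyond $1-1/e$~\cite{BB}. Wolsey's extension, a close relative of $\mathbf J_1$, is within a factor $e/(e-1)$ of the closure but is also hard to evaluate~\cite{Von07}. These hardness results concern particular extensions and leave room for another one with a constant gap. Indeed, the nonconvex multilinear extension approximates the closure within a constant~\cite{Von07}, and Buchbinder, Naor and Wajc~\cite{BNW} give an efficient procedure that either finds a cutting plane for Wolsey's extension or certifies a constant approximation. Our lower bound shows that such guarantees cannot be met by a single tractable convex function.

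Our upper bound starts from the Poisson rounding of Dughmi, Roughgarden and Yan~\cite{DRY}, which is concave for sums of matroid rank functions, and averages it so that it becomes concave for every increasing submodular function. Our lower bound uses the symmetry gap method~\cite{Von13}, amplified by repeated halving as in the work of Dughmi and Vondr\'ak on truthful mechanisms~\cite{DV}. There, truthfulness relates the outcomes for different functions. An extension operator obeys no such relation, so we must also hide each set from its own halves. For this we use planted sets in the style of~\cite{GHIM,SF}. Section~\ref{sec:prelim} fixes the definitions, Section~\ref{sec:upper} constructs the new extensions, and Section~\ref{sec:lower} proves the lower bounds.

\section{Mathematical Preliminaries}\label{sec:prelim}

Let $V=\{1,\dots,n\}$. All set functions vanish on $\emptyset$. We write $f(i)=f(\{i\})$, $f(i\mid A)=f(A\cup\{i\})-f(A)$, $x(A)=\sum_{i\in A}x_i$ and $t_+=\max(t,0)$. The vector $x|_A$ agrees with $x$ on $A$ and is zero elsewhere. The classes of supermodular, increasing supermodular, and decreasing supermodular functions are $\mathcal G$, $\mathcal G_+$ and $\mathcal G_-$, and $\mathcal F=-\mathcal G_-$ is the class of increasing submodular functions. Monotonicity is meant in the weak sense.

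We use three standard facts~\cite{Fuj,Lov}. Submodular functions can be minimized in polynomial time from a value oracle. If $f\in\mathcal F$ and $\phi$ is concave and increasing with $\phi(0)=0$, then $\phi\circ f\in\mathcal F$. If $f\in\mathcal F$, then the convolution $A\mapsto\min_{T\subseteq A}\,(f(T)+|A\setminus T|)$ is in $\mathcal F$.

\begin{definition}[Extension and domination]
A convex extension on a class $\mathcal A$ assigns to each $g\in\mathcal A$ a convex function $\mathbf Bg$ on $[0,1]^n$ with $\mathbf Bg(\mathbf 1_A)=g(A)$ for all $A$. Concave extensions are defined likewise. We write $\mathbf B\ge_{\mathcal A}\mathbf B'$ if $\mathbf Bg\ge\mathbf B'g$ pointwise for all $g\in\mathcal A$.
\end{definition}

The convex closure $\mathbf C$ is the largest convex extension. For $f\in\mathcal F$ we write
\[
f^+(x):=-\mathbf C(-f)(x)=\max\{\E f(Z): Z\text{ a random set},\ \Pr(i\in Z)\le x_i\ \forall i\}.
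\]

\begin{lemma}\label{lem:basic}
Let $f\in\mathcal F$, $A\subseteq V$ and $p\in(0,1]$.
\begin{enumerate}
\item[(a)] If $\Pr(i\in Z)\ge p$ for all $i\in A$, then $\E f(A\cap Z)\ge pf(A)$.
\item[(b)] If $x_i\ge p$ for all $i\in A$, then $f(A)\le f^+(x)/p$.
\item[(c)] $\sum_{i\in A}x_if(i)\le\max(1,x(A))\,f^+(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take expectations in $f(A\cap Z)\ge\sum_{i\in A\cap Z}f(i\mid\{j\in A:j<i\})$. For (b), let $Z=A$ with probability $p$. For (c), let $Z=\{i\}$ with probability $x_i/\max(1,x(A))$ for each $i\in A$. In both cases $Z$ is empty otherwise.
\qed\end{proof}

\begin{definition}[The operators of \cite{Bla}]
For $g\in\mathcal G$, let $\bar g(A)=g(A)-\sum_{i\in A}g(i)$ and $\Lambda=\max_i\bar g(i\mid V\setminus\{i\})$. With maxima over $A\subseteq V$,
\begin{align*}
\mathbf M_\gamma g(x)&=\sum_ix_ig(i)+\max_A\Big[\bar g(A)-\Lambda\sum_{i\in A}(1-x_i)\Big],\\
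\mathbf S_+g(x)&=\max_A\,g(A)\Big(1-\sum_{i\in A}(1-x_i)\Big)\qquad(g\in\mathcal G_+),\\
\mathbf Sg(x)&=\sum_ix_ig(i)+\mathbf S_+\bar g(x),\\
\mathbf J_1g(x)&=\max_A\Big[g(A)+\sum_{i\notin A}x_i\,g(i\mid A)-\sum_{i\in A}(1-x_i)\,g(i\mid V\setminus\{i\})\Big],\\
\mathbf J_2g(x)&=\max_A\Big[g(A)+\sum_{i\notin A}x_i\,g(i)-\sum_{i\in A}(1-x_i)\,g(i\mid A\setminus\{i\})\Big].
\end{align*}
\end{definition}
Here $\gamma=1/\Lambda$ is the optimal scale. By~\cite{Bla}, these are convex extensions, $\mathbf M_\gamma$ is polynomial time computable, and both $\mathbf S$ and $\mathbf J_2$ dominate $\mathbf S_+$ on $\mathcal G_+$.

\subsection{Tightness and tractability}

\begin{definition}[Gap]\label{def:gap}
For a given $n$, $\gap(\mathbf B)$ is the least $\alpha$ such that $-\mathbf B(-f)(x)\le\alpha f^+(x)$ for all $f\in\mathcal F$ and $x\in[0,1]^n$.
\end{definition}
Thus, for a decreasing objective such as the negative coverage function used in~\cite{Bla}, the bounds given by $\mathbf B$ and $\mathbf C$ over any feasible region differ by at most a factor $\gap(\mathbf B)$.

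\begin{definition}[Tractable extension]
A randomized algorithm evaluates $\mathbf B$ to accuracy $\varepsilon$ if, given $x$ and a value oracle for $g$, it returns with probability at least $2/3$ a number within $\varepsilon\max_A|g(A)|$ of $\mathbf Bg(x)$. We call $\mathbf B$ tractable if this can be done in time polynomial in $n$, $1/\varepsilon$ and the length of the numbers involved.
\end{definition}

\begin{remark}\label{rem:known}
For $g=-f$ with $f\in\mathcal F$, consider
\[
\min_A\Big[f(A)+\sum_{i\notin A}x_if(i)+\sum_{i\in A}(1-x_i)\beta_i\Big].
\]
The choice $\beta_i=\Lambda-f(i)$ gives $-\mathbf M_\gamma g(x)$. Its gap is at most $n$ by Lemma~\ref{lem:basic}(c). It is at least $(n-2)/2$: take $f(A)=2[A\cap\{1,2\}\ne\emptyset]+[A\setminus\{1,2\}\ne\emptyset]$ and $x=(0,0,\frac12,\dots,\frac12)$, so that $\Lambda=2$ and $f^+(x)\le1$.

The choice $\beta_i=-f(i\mid V\setminus\{i\})$ gives an extension from~\cite{IB} that is computed by submodular minimization. Taking $A=\{i:x_i\ge n^{-1/2}\}$ bounds its gap by $2\sqrt n$. If $f(A)=\min(1+|A|/\sqrt n,\sqrt n)$ for $A\ne\emptyset$ and $x=n^{-1/2}\mathbf 1$, its value is at least $\sqrt n$ while $f^+(x)\le2$.
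\end{remark}

\section{Tightening margin rescaling}\label{sec:upper}

Margin rescaling splits $V$ into two parts. It pays for one part with $f(A)$ and for the other with the linear function $\ell_0(x)=\sum_ix_if(i)$. We keep this split, since it can be optimized by submodular minimization, and improve each payment in turn.

\subsection{Small coordinates}

\begin{lemma}\label{lem:affine}
From $f\in\mathcal F$ one can compute in deterministic polynomial time a list $\mathcal L\ni\ell_0$ of affine functions such that $\ell(\mathbf 1_T)\ge f(T)$ for all $\ell\in\mathcal L$ and $T\subseteq V$, and
\[
\min_{\ell\in\mathcal L}\ell(x)\le5\sqrt{np}\,f^+(x)\qquad\text{for all }p\in[1/n,1],\ x\in[0,p]^n.
\]
\end{lemma}
\begin{proof}
Fix $c>0$. We build a random set $Z$ by considering the elements in order, starting from $Z_0=\emptyset$. Let $d_i=f(i\mid Z_{i-1})$. If $\E d_i\le c$, add $i$ in every outcome and put $q_i=0$. Otherwise add $i$ in the outcomes where $d_i$ is largest, splitting one outcome if necessary, so that $\E(d_i[i\in Z_i])=c$. In this case let $q_i$ be the least value of $d_i$ on the chosen outcomes. There are never more than $n+1$ outcomes, so the distribution of $Z=Z_n$ is computed explicitly. Define
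\[
\ell_c(x)=\E f(Z)+\sum_iq_ix_i.
\]
By construction $\E f(Z)\le nc$ and $f(i\mid Z)\le q_i\le f(i)$. Averaging the usual inequality $f(T)\le f(Z)+\sum_{i\in T}f(i\mid Z)$ gives $f(T)\le\ell_c(\mathbf 1_T)$.

Given $x$, form $Z'$ by keeping each $i\in Z$ independently with probability $\min(1,x_i/\Pr(i\in Z))$. Submodularity gives $f(Z')\ge\sum_{i\in Z'}d_i$. If $q_i>0$, the expected contribution of $i$ is $c\min(1,x_i/\Pr(i\in Z))$, and $c\ge q_i\Pr(i\in Z)$. Hence
\begin{equation}\label{eq:thin}
\sum_i\min(c,q_ix_i)\le f^+(x)\qquad\text{for all }x\in[0,1]^n.
\end{equation}

Let $\mathcal L$ consist of $\ell_0$ and the functions $\ell_c$ with $c=2^jf(i)/n^2$, where $f(i)>0$ and $0\le j\le\lceil3\log_2n\rceil$. Take $x\in[0,p]^n$, and put $\alpha=\sqrt{np}$, $I=\{i:x_i\ge1/n\}$ and $v=f^+(x|_I)$. By Lemma~\ref{lem:basic}(c), the coordinates outside $I$ contribute at most $f^+(x)$ to any member of $\mathcal L$. If $f(i)=0$ for all $i\in I$, then $\ell_0$ suffices.

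Otherwise $v$ is within a factor $n$ of $\max_{i\in I}f(i)$, so the list contains some $\ell_c$ with $\alpha v/n\le c\le2\alpha v/n$. Let $J=\{i\in I:q_ix_i>c\}$. Applying~\eqref{eq:thin} to $x|_I$ gives $\sum_{i\in I\setminus J}q_ix_i\le v$ and $|J|\le n/\alpha$. Thus $x(J)\le pn/\alpha=\alpha$, and Lemma~\ref{lem:basic}(c) gives $\sum_{i\in J}q_ix_i\le\alpha f^+(x)$. In total,
\[
\ell_c(x)\le2\alpha v+v+\alpha f^+(x)+f^+(x)\le5\alpha f^+(x).
\]
\qed\end{proof}

\begin{definition}[Split extension]
Suppose that each $f\in\mathcal F$ comes with a function $H(A,x)\ge0$ that is submodular in $A$, concave in $x$, and satisfies $H(\emptyset,x)=0$ and $H(A,\mathbf 1_T)\ge f(A\cap T)$. Put
\begin{equation}\label{eq:split}
f^H(x)=\min_{\ell\in\mathcal L}\,\min_{A\subseteq V}\big[H(A,x)+\ell(x|_{V\setminus A})\big].
\end{equation}
For $g\in\mathcal G$, let $\mu_i=g(i\mid V\setminus\{i\})_+$ and $f(A)=\mu(A)-g(A)$. Then $f\in\mathcal F$, and we define
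\[
\mathbf B_Hg(x)=\max\big(\mathbf M_\gamma g(x),\ \langle\mu,x\rangle-f^H(x)\big).
\]
\end{definition}

\begin{lemma}\label{lem:split}
$\mathbf B_H$ is a convex extension on $\mathcal G$, and $\mathbf B_H\ge_{\mathcal G}\mathbf M_\gamma$. Let $p\in[1/n,1]$. If $H(A,x)\le\beta f^+(x)$ whenever $x_i\ge p$ for all $i\in A$, then $\gap(\mathbf B_H)\le\beta+5\sqrt{np}$.
\end{lemma}
\begin{proof}
The function $f^H$ is a minimum of concave functions, so $\mathbf B_Hg$ is convex. At $x=\mathbf 1_T$, each term of~\eqref{eq:split} is at least $f(T\cap A)+f(T\setminus A)\ge f(T)$. Hence $\mathbf B_Hg(\mathbf 1_T)=\mathbf M_\gamma g(\mathbf 1_T)=g(T)$. For $g\in\mathcal G_-$ we have $\mu=0$. The bound on the gap follows by taking $A=\{i:x_i\ge p\}$ and applying Lemma~\ref{lem:affine} to $x|_{V\setminus A}$.
\qed\end{proof}

\begin{proposition}\label{prop:D}
There is a piecewise linear convex extension $\mathbf D\ge_{\mathcal G}\mathbf M_\gamma$ with $\gap(\mathbf D)\le6n^{1/3}$ that is exactly computable in deterministic polynomial time.
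\end{proposition}
\begin{proof}
Take $H(A,x)=f(A)$ and $p=n^{-1/3}$. Lemma~\ref{lem:basic}(b) allows $\beta=1/p$. Evaluating~\eqref{eq:split} takes one submodular minimization for each $\ell\in\mathcal L$.
\qed\end{proof}

\subsection{Large coordinates}

We now reduce the loss $1/p$ to about $p^{-\kappa}$, where $\kappa=(\sqrt2-1)^2=3-2\sqrt2$. For $y\in\mathbb R_+^n$, let $F_A(y)=\E f(A\cap Z)$, where $Z$ contains each $i$ independently with probability $1-e^{-y_i}$. Direct differentiation gives, for all $i,j$ including $i=j$,
\begin{equation}\label{eq:der}
0\le\partial_iF_A\le f(V)e^{-y_i},\qquad -f(V)e^{-(y_i+y_j)/2}\le\partial_{ij}F_A\le0.
\end{equation}
In particular $F_A$ is concave along rays from the origin. Since $F_A(0)=0$ and $1-e^{-x_i}\le x_i$,
\begin{equation}\label{eq:ray}
F_A(tx)\le tF_A(x)\le tf^+(x)\qquad(t\ge1,\ x\in[0,1]^n).
\end{equation}

\begin{definition}[Averaged Poisson rounding]
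Fix $p\in[1/n,1]$. For $z,s\in\mathbb R$ and $r\ge0$, let
\[
w(z)=e^{z-z_+^2},\qquad Y(s)=p\int_{-\infty}^se^{t+t_+^2/2}\,dt,\qquad X(r)=p\int_0^re^{t^2+3t}\,dt.
\]
With $r_i=X^{-1}(x_i)$ and $y_i(x,z)=Y(r_i+z)$, put
\[
P(A,x)=\int_{\mathbb R}w(z)\,F_A(y(x,z))\,dz.
\]
\end{definition}
Bounding the integrands gives
\begin{equation}\label{eq:XY}
Y'(s-1)\le Y(s)\le Y'(s),\qquad X(r)\le X'(r),\qquad X(r)\ge X'(r-1)\ \ (r\ge1).
\end{equation}

\begin{lemma}\label{lem:concave}
$P(A,\cdot)$ is concave on $[0,1]^n$ for every $f\in\mathcal F$ and $A\subseteq V$.
\end{lemma}
\begin{proof}
Write $F=F_A$, $s_i=r_i+z$ and $Y_i'=Y'(s_i)$. We have
\[
w'=(1-2z_+)w,\qquad Y''=(1+s_+)Y',\qquad \frac{d^2r_i}{dx_i^2}=-(2r_i+3)\Big(\frac{dr_i}{dx_i}\Big)^2.
\]
By~\eqref{eq:XY}, the function $(1+|s|)Y'(s)e^{-Y(s)/2}$ is bounded. Together with~\eqref{eq:der} and the decay of $w$, this justifies differentiation under the integral and shows that the integration by parts below has no boundary terms.

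Fix a direction $v$ and let $u_i=v_i\,dr_i/dx_i$. The second derivative of $F(y(x,z))$ in direction $v$ is
\begin{equation}\label{eq:hess}
\sum_{i,j}\partial_{ij}F\;Y_i'Y_j'\,u_iu_j+\sum_i\partial_iF\;Y_i'\,u_i^2\,\big((s_i)_+-2r_i-2\big).
\end{equation}
Since $\partial_{ij}F\le0$ and $u_iu_j\ge-(u_i^2+u_j^2)/2$, the first sum is at most
\[
-\sum_iu_i^2\,Y_i'\sum_j\partial_{ij}F\;Y_j'=-\sum_iu_i^2\,Y_i'\,\frac{d}{dz}\partial_iF.
\]
Integration by parts gives
\[
-\int wY_i'\,\frac{d}{dz}\partial_iF\,dz=\int wY_i'\,\partial_iF\,\big(2-2z_++(s_i)_+\big)\,dz.
\]
The integral of~\eqref{eq:hess} against $w$ is therefore at most
\[
2\sum_iu_i^2\int wY_i'\,\partial_iF\,\big((r_i+z)_+-r_i-z_+\big)\,dz,
\]
which is nonpositive because $r_i\ge0$.
\qed\end{proof}

\begin{lemma}\label{lem:sandwich}
Let $L=\ln(1/p)$, $z_0=(\sqrt2-1)\sqrt L+5/2$, and $H=2e^{(z_0+1)^2}P$. Then $H(A,\mathbf 1_T)\ge f(A\cap T)$ for all $A,T$. If $x_i\ge p$ for all $i\in A$, then
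\[
H(A,x)\le p^{-\kappa}e^{O(1+\sqrt L)}f^+(x).
\]
\end{lemma}
\begin{proof}
If $x_i=1$, then~\eqref{eq:XY} gives $1\le pe^{(r_i+3/2)^2}$, so $r_i\ge\sqrt L-3/2$. For $z\ge z_0$ it follows that $r_i+z\ge\sqrt{2L}+1$ and $y_i\ge Y'(\sqrt{2L})\ge1$. By Lemma~\ref{lem:basic}(a), $F_A(y(\mathbf 1_T,z))\ge f(A\cap T)/2$ for such $z$. As $\int_{z_0}^{z_0+1}w\ge e^{-(z_0+1)^2}$, the first claim follows.

If $x_i\ge p$, then $pe^{r_i^2+r_i}\le e^2x_i$. This is immediate for $r_i\le1$, and it follows from $x_i\ge X'(r_i-1)$ otherwise. Using $(r_i+z)_+^2/2\le r_i^2+z_+^2$, we obtain
\[
y_i(x,z)\le Y'(r_i+z)\le e^{2+z+z_+^2}x_i\qquad(i\in A).
\]
Now $F_A$ depends only on the coordinates in $A$. By~\eqref{eq:ray}, the integrand of $P(A,x)$ is thus at most $e^{2+z}f^+(x)$ for $z\le0$, and at most $e^{2+2z}f^+(x)$ for $0\le z\le\sqrt L+1$. For larger $z$ we use $F_A\le f(A)\le f^+(x)/p$ and
\[
\int_{\sqrt L+1}^\infty w\,dz\le\int_{\sqrt L+1}^\infty(2z-1)e^{z-z^2}dz=e^{-L-\sqrt L}\le p.
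\]
Hence $P(A,x)\le e^{O(1+\sqrt L)}f^+(x)$. Finally, $(z_0+1)^2=\kappa L+O(1+\sqrt L)$.
\qed\end{proof}

\begin{proposition}\label{prop:R}
There is a tractable convex extension $\mathbf R\ge_{\mathcal G}\mathbf M_\gamma$ with
\[
\gap(\mathbf R)\le n^{1/(5+2\sqrt2)}\,e^{O(\sqrt{\log n})}=O(n^{0.128}).
\]
On $\mathcal G_-$ it can be evaluated to relative error $\varepsilon$ in randomized time polynomial in the input size and $1/\varepsilon$.
\end{proposition}
\begin{proof}
Let $\mathbf R=\mathbf B_H$, with $H$ from Lemma~\ref{lem:sandwich} and $p=n^{-1/(1+2\kappa)}$. As a positive mixture of functions $A\mapsto f(A\cap Z)$, $H$ is submodular in $A$. We have
\[
p^{-\kappa}=\sqrt{np}=n^{\kappa/(1+2\kappa)}=n^{1/(5+2\sqrt2)},
\]
so Lemmas~\ref{lem:split}--\ref{lem:sandwich} give everything except the running time.

Draw $z$ with density proportional to $w$, and then draw $Z$ by Poisson rounding of $y(x,z)$. Up to an explicit constant, $H(A,x)$ equals $\E f(A\cap Z)$. We have $\Pr(z\ge0)\ge1/2$, and $y_i\ge Y(0)=p$ when $z\ge0$. Each element therefore lies in $Z$ with probability at least $p/4$. By Lemma~\ref{lem:basic}(a), the variable $f(A\cap Z)\in[0,f(A)]$ has mean at least $pf(A)/4$.

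By the Chernoff bound and a union bound, $N=O(n/(p\varepsilon^2))$ samples estimate all $2^n$ means to relative error $\varepsilon$ with probability at least $0.9$. It is enough to sample within total variation distance $1/(100N)$, so the one-dimensional integrals are needed only to inverse polynomial precision. The empirical mean is again submodular in $A$. Substituting it into~\eqref{eq:split} and minimizing gives $f^H(x)$ to relative error $\varepsilon$.

On $\mathcal G_-$, $-\mathbf Rg$ is the minimum of $f^H$ and the exactly computed $-\mathbf M_\gamma g$, so the relative error is preserved. For general $g$ we have $f^H(x)\le\ell_0(x)\le3n\max_A|g(A)|$, and it suffices to replace $\varepsilon$ by $\varepsilon/(3n)$.
\qed\end{proof}

\section{Limits of tractable extensions}\label{sec:lower}

Throughout this section $n$ is sufficiently large. Put $\lambda=1.06$ and $K=\lceil n^{1/200}\rceil$. Let $k$ be the largest integer with $48K(2\lambda^2)^k\le n$, and let $m=\lceil K\lambda^k\rceil$. Since $m\le2K\lambda^k$ and $\frac{199}{200}\ln\lambda/\ln(2\lambda^2)>0.0715>1/14$,
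\begin{equation}\label{eq:params}
\frac{m2^k}{n}\le\frac{K}{12m},\qquad\lambda^k\ge n^{0.0715},\qquad k=O(\log n),\qquad km=o(n).
\end{equation}
Let $\theta\in(1.8,2)$ solve $(\theta+1)/(2\sqrt\theta)=\lambda$. It exists because the left side is below $1.05$ at $1.8$ and equals $3/(2\sqrt2)>1.06$ at $2$. Put $\delta=2(1/\theta-1/2)^2$ and $\eta=2e^{-\delta K}$.

\subsection{Hiding a set and its halves}

\begin{definition}[Planted functions]
For $0\le h\le k$, let
\[
a_h=\sqrt m\,\lambda^{-h},\qquad b_h=(h+2)K,\qquad\phi_h(s)=\min(s,\ b_h+a_h\sqrt s).
\]
A set $U\subseteq V$ has height $h$ if $|U|=m2^h$. For such a set, put $x^U=2^{-h}\mathbf 1_U$ and
\[
f_U(A)=\min\big(m,\ |A\setminus U|+\phi_h(|A\cap U|)\big).
\]
\end{definition}
Each $f_U$ is in $\mathcal F$, and $f_U(V)=m$. At height $0$ the point $x^U$ is a vertex and $f_U(U)=m$. At height $k$, Jensen's inequality gives
\begin{equation}\label{eq:root}
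f_U^+(x^U)\le b_k+a_k\sqrt m\le(k+3)\,m\lambda^{-k}.
\end{equation}
We will show that a tractable extension carries the value $m$ from height $0$ up to height $k$. Consecutive heights are linked by the following function of two counts.

\begin{lemma}\label{lem:gadget}
For $1\le h\le k$ there is a function $\psi_h$ such that $A\mapsto\psi_h(|A\cap U_1|,|A\cap U_2|)$ is in $\mathcal F$ for all disjoint $U_1,U_2$, and, with $s=s_1+s_2$:
\begin{enumerate}
\item[(a)] $\psi_h(s_1,s_2)=\phi_h(s)$ if $s\le K$ or $\theta\max(s_1,s_2)\le s$;
\item[(b)] $\psi_h(s_1,s_2)=\phi_{h-1}(s_1)+s_2$ if $s_2\le K$, and symmetrically.
\end{enumerate}
\end{lemma}
\begin{proof}
On $\mathbb R_+^2$, let $\tau=\max(s,\theta s_1,\theta s_2)$ and $\Gamma(s_1,s_2)=(\tau+s)/(2\sqrt\tau)$, with $\Gamma(0,0)=0$. Then $\Gamma=\sqrt s$ where $\tau=s$, and $\Gamma(s_1,0)=\lambda\sqrt{s_1}$. Where $\tau=\theta s_1$, we have $s_2\le(\theta-1)s_1$ and
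\[
2\sqrt\theta\;\Gamma=(\theta+1)s_1^{1/2}+s_2s_1^{-1/2}.
\]
Here the first derivatives are nonnegative, $\partial_{22}\Gamma=0$ and $\partial_{12}\Gamma\le0$. Also $\partial_{11}\Gamma\le0$, because $3s_2\le3(\theta-1)s_1\le(\theta+1)s_1$. The region $\tau=\theta s_2$ is symmetric, and the two regions meet only at the origin. The $\tau$-derivative of $(\tau+s)/(2\sqrt\tau)$ vanishes at $\tau=s$, so the continuous function $\Gamma$ is $C^1$ away from the origin. Its partial derivatives are therefore nonnegative and decreasing in both variables.

Writing $t_j=|T\cap U_j|$, it follows that
\[
\omega(T)=(b_{h-1}-K)[t_1+t_2>0]+K[t_1>0]+K[t_2>0]+a_h\Gamma(t_1,t_2)
\]
is increasing and submodular on $U_1\cup U_2$. Let $\psi_h$ be its convolution $\min_{T\subseteq A}(\omega(T)+|A\setminus T|)$. The expression being minimized is concave in each $t_j$ separately, so we may take $t_j\in\{0,s_j\}$. As $\lambda a_h=a_{h-1}$, we find that $\psi_h$ is the least of
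\begin{align*}
e_0&=s,& e_1&=b_{h-1}+a_{h-1}\sqrt{s_1}+s_2,\\
e_3&=b_h+a_h\Gamma(s_1,s_2),& e_2&=b_{h-1}+a_{h-1}\sqrt{s_2}+s_1.
\end{align*}
(When some $s_j=0$, the extra terms in this list do not lower the minimum.)

For (b), $s_2\le K$ implies $e_3\ge e_1$ and $e_2\ge e_0$, and $\min(e_0,e_1)=\phi_{h-1}(s_1)+s_2$.

For (a), if $s\le K$ then both sides equal $s$. Otherwise $\Gamma=\sqrt s$, so $\min(e_0,e_3)=\phi_h(s)$. Since $\theta>1.8$, we have $s_2\ge s_1/2$ and $s\le9s_1/4$. If $e_1<e_0$, then $b_{h-1}+a_{h-1}\sqrt{s_1}<s_1$, and $b_{h-1}\ge2K$ gives
\[
e_3-e_1\le K+\tfrac12a_{h-1}\sqrt{s_1}-s_2<\tfrac12s_1-s_2\le0.
\]
Thus $e_1\ge\min(e_0,e_3)$ in all cases, and the same holds for $e_2$.
\qed\end{proof}

For disjoint $U_1,U_2$ of height $h-1$ with union $U$, define
\[
f_{U_1,U_2}(A)=\min\big(m,\ |A\setminus U|+\psi_h(|A\cap U_1|,|A\cap U_2|)\big).
\]
This function is in $\mathcal F$ and takes the value $m$ on $V$.

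\begin{lemma}\label{lem:hide}
Let $(U_1,U_2)$ be a uniformly random pair of disjoint sets of height $h-1$. For every fixed $A\subseteq V$ and $j\in\{1,2\}$,
\[
\Pr\big(f_{U_1,U_2}(A)\ne f_U(A)\mid U\big)\le\eta,\qquad
\Pr\big(f_{U_1,U_2}(A)\ne f_{U_j}(A)\mid U_j\big)\le\eta.
\]
\end{lemma}
\begin{proof}
Fix $U$ and let $s=|A\cap U|$. By Lemma~\ref{lem:gadget}(a), a disagreement requires $s>K$ and $\big||A\cap U_1|-s/2\big|>(1/\theta-1/2)s$. Hoeffding's inequality for sampling without replacement~\cite{Hoe} bounds this probability by $2e^{-\delta s}\le\eta$.

Now fix $U_1$, and fix $A'\subseteq A\setminus U_1$ of size $\min(2m,|A\setminus U_1|)$. By~\eqref{eq:params}, the density $\rho$ of $U_2$ in $V\setminus U_1$ is at most $m2^k/n\le K/(12m)$. Hence
\[
\Pr(|A'\cap U_2|\ge K)\le\binom{2m}{K}\rho^K\le(e/6)^K\le\eta.
\]
Suppose that $|A'\cap U_2|<K$. If $A'=A\setminus U_1$, the two functions agree at $A$ by Lemma~\ref{lem:gadget}(b). Otherwise $|A\setminus U|\ge2m-K\ge m$, and both equal $m$. The case $j=2$ is symmetric.
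\qed\end{proof}

\subsection{The gap of a tractable extension}

In the next two lemmas, $f\mapsto\hat f$ is any concave extension on $\mathcal F$ that can be evaluated to accuracy $1/n$ with at most $Q=e^{\delta K/2}$ queries.

\begin{lemma}\label{lem:couple}
Fix $x$ and $f\in\mathcal F$. Let $f'\in\mathcal F$ be random, with $f'(V)=f(V)=m$ and $\Pr(f'(A)\ne f(A))\le\eta$ for every $A$. Then $|\widehat{f'}(x)-\hat f(x)|\le2m/n$ with probability at least $1-3Q\eta$.
\end{lemma}
\begin{proof}
Run the algorithm at $x$ on both functions with the same random bits. The runs coincide unless $f'$ differs from $f$ on a set queried in the run on $f$. This has probability at most $Q\eta$. For any $f'$ that violates the conclusion, both runs are accurate with probability at least $1/3$, and their outputs then differ.
\qed\end{proof}

\begin{lemma}\label{lem:chain}
Some $U$ of height $k$ satisfies $\hat f_U(x^U)\ge m-4km/n$.
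\end{lemma}
\begin{proof}
Call $U$ of height $h$ good if $\hat f_U(x^U)\ge m-4hm/n$, and let $\pi_h$ be the fraction of sets of height $h$ that are not good. The extension property gives $\pi_0=0$.

Choose $(U_1,U_2)$ as in Lemma~\ref{lem:hide} and write $f=f_{U_1,U_2}$. Apply Lemma~\ref{lem:couple} three times, conditioning in turn on $U$, on $U_1$ and on $U_2$, at the points $x^U$, $x^{U_1}$ and $x^{U_2}$. Since $x^U=(x^{U_1}+x^{U_2})/2$ and $\hat f$ is concave, with probability at least $1-9Q\eta$ we have
\begin{align*}
\hat f_U(x^U)\ge\hat f(x^U)-\frac{2m}n
&\ge\frac{\hat f(x^{U_1})+\hat f(x^{U_2})}2-\frac{2m}n\\
&\ge\frac{\hat f_{U_1}(x^{U_1})+\hat f_{U_2}(x^{U_2})}2-\frac{4m}n.
\end{align*}
On this event, $U$ is good if both halves are. Therefore $\pi_h\le2\pi_{h-1}+9Q\eta$, and $\pi_k\le9\cdot2^kQ\eta\le18ne^{-\delta K/2}<1$.
\qed\end{proof}

\begin{proposition}\label{prop:lower}
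Every convex extension $\mathbf B$ on $\mathcal G_-$ with $\gap(\mathbf B)\le n^{1/14}$ requires $\exp(\Omega(n^{1/200}))$ queries to be evaluated to accuracy $1/n$.
\end{proposition}
\begin{proof}
If $Q$ queries suffice, apply Lemma~\ref{lem:chain} to $\hat f=-\mathbf B(-f)$. By~\eqref{eq:params} and~\eqref{eq:root},
\[
\gap(\mathbf B)\ge(1-4k/n)\,\lambda^k/(k+3)>n^{1/14}.
\]
\qed\end{proof}

\begin{remark}
The additive error is also nearly the worst possible. At the point found above, the extension is at least $(1-o(1))f(V)$, while the closure is $o(f(V))$.
\end{remark}

\subsection{Extensions that dominate slack rescaling}

To rule out extensions above slack rescaling, we plant one more set. Slack rescaling detects this set, and an algorithm with few queries does not.

\begin{proposition}\label{prop:slack}
Let $\mathbf B$ be a convex extension that dominates one of $\mathbf S_+,\mathbf S,\mathbf J_2$ on $\mathcal G_+$, or dominates $\mathbf J_1$ on $\mathcal G_-$. Evaluating $\mathbf B$ to accuracy $1/n$ requires $\exp(\Omega(n^{1/200}))$ queries.
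\end{proposition}
\begin{proof}
In the first three cases $\mathbf B\ge_{\mathcal G_+}\mathbf S_+$. For $f\in\mathcal F$, the function $g(A)=f(V)-f(V\setminus A)$ is in $\mathcal G_+$, and we put $\hat f(x)=f(V)-\mathbf Bg(\mathbf 1-x)$. In the last case we put $\hat f=-\mathbf B(-f)$. Either way we obtain a concave extension on $\mathcal F$ whose evaluation needs at most one more query than that of $\mathbf B$. Choosing $A=V\setminus T$ in $\mathbf S_+$, or $A=T$ in $\mathbf J_1$, shows that
\begin{equation}\label{eq:slack}
\hat f(x)\le f(T)+x(V\setminus T)\,\big(f(V)-f(T)\big)\qquad\text{for all }T\subseteq V.
\end{equation}

Suppose that $Q$ queries suffice for $\hat f$, and take $U$ from Lemma~\ref{lem:chain}. Let $t$ be the least integer with $\phi_k(t)\ge m$, and let $u=\lfloor t/(8m)\rfloor$. Since $b_k\le m/2$, we have $a_k\sqrt t\ge m/2$, that is, $t\ge m\lambda^{2k}/4$. By~\eqref{eq:params}, $u\ge K$ and $u-1\ge t/(16m)$. Choose $W\subseteq U$ of size $2^{k-1}$ uniformly at random, put $T=U\setminus W$, and define $f'\in\mathcal F$ by
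\[
f'(A)=\min\Big(m,\ |A\setminus U|+\phi_k\big(|A\cap W|+\min(|A\cap T|,\,t-u)\big)\Big).
\]

A disagreement between $f'$ and $f_U$ at $A$ requires $|A\cap T|>t-u$ and $|A\cap W|<u$. In particular it requires $|A\cap U|\ge t/2$. As $W$ has density $1/(2m)$ in $U$, the mean of $|A\cap W|$ is then at least $t/(4m)\ge2u$. The Chernoff bound, which holds for sampling without replacement~\cite{Hoe}, bounds the probability of a disagreement by $e^{-u/4}\le\eta$. By Lemma~\ref{lem:couple}, some $W$ satisfies
\begin{equation}\label{eq:contr}
\widehat{f'}(x^U)\ge m-(4k+2)m/n=m-o(1).
\end{equation}

On $[0,t]$ the slope of $\phi_k$ is at least $\min(1,a_k/(2\sqrt t))\ge m/(4t)$. Therefore
\[
f'(T)\le\phi_k(t-u)\le\phi_k(t-1)-(u-1)\frac m{4t}\le m-\frac1{64}.
\]
Since $x^U(V\setminus T)=1/2$, inequality~\eqref{eq:slack} gives $\widehat{f'}(x^U)\le m-1/128$. This contradicts~\eqref{eq:contr}.
\qed\end{proof}

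\begin{remark}
Neither lower bound depends on irrational or very large values. Replace every function $f$ above by $A\mapsto\lfloor n^4f(A)\rfloor+|A|(2n-|A|)$. The added term has second differences $-2$, which absorbs the rounding, so the new function is in $\mathcal F$. All agreements between functions are preserved, and the values differ from $n^4f$ by at most $n^2$. The proofs thus apply to polynomially bounded integer valued functions.
\end{remark}

\section{Discussion and Conclusions}

Margin rescaling is optimal in the additive family of~\cite{Bla}, but it is far from optimal among tractable extensions. Its linear gap can be lowered to $O(n^{1/3})$ with exact evaluation and to $O(n^{0.128})$ with sampling, still using submodular minimization as the only optimization routine. A polynomial gap is nevertheless unavoidable. Moreover, $\mathbf S_+$, $\mathbf S$, $\mathbf J_1$ and $\mathbf J_2$ are intractable together with every extension above them, so efficient surrogates that dominate these operators must use more about the loss than its supermodularity and a value oracle.

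The exponents $1/14\approx0.071$ and $1/(5+2\sqrt2)\approx0.128$ do not match, and we do not claim that either is optimal. It also remains open whether exact deterministic evaluation allows an exponent below $1/3$.

\end{document}
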